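# Monotone or arbitrary: a dichotomy for optimal reinsurance and dividends under thinning structure

Claude

*Autonomous unpublished manuscript*

*Abstract:* In this paper we determine how optimal reinsurance can depend on the surplus when an insurer has any number of thinning-dependent classes. The insurer maximizes expected discounted dividends, net of transaction costs and taxes, in the diffusion approximation. With two classes, the optimal excess-of-loss retentions are known to increase with the surplus. We prove that, in general, each class falls under one of two alternatives, decided by the covariance matrix of the claim numbers. If all partial correlations between its claim number and the others are nonnegative, its retention is nondecreasing for all claim distributions and loadings. Otherwise, every smooth nonnegative function coincides, on any prescribed interval $[0,L]$, with its optimal retention for suitable claim distributions, loadings and discount rate. The second alternative already occurs with three classes, one of which can be ceded in full on an arbitrary compact set of surplus levels. We also show that, for any given common claim distribution and loadings, the optimal policy for $n$ classes can pass through $2^{n-O(1)}$ different sets of fully ceded classes. This is the largest possible order.

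## 1 Introduction

An insurer that pays dividends must decide how much risk to keep at each level of its surplus. For one class of business in the diffusion model, a larger surplus calls for a higher retention. Højgaard and Taksar (1999) found this for proportional reinsurance, and Asmussen et al. (2000) for excess-of-loss reinsurance. Fixed transaction costs turn the dividends into lump sums but preserve this pattern; see Cadenillas et al. (2006) and Bai et al. (2010).

Dependent classes have been studied under several criteria. Centeno (2005) and Bai et al. (2013) considered excess-of-loss treaties for two classes with dependent claim numbers. Cai and Wei (2012) and Guerra and Moura (2020) investigated the form of optimal treaties in one period. Under the thinning structure of Wang and Yuen (2005), Masoumifard and Zokaei (2020) characterized the dividend value function as a viscosity solution and computed policies numerically. Chen et al. (2020) solved the diffusion problem with transaction costs and taxes in closed form for two classes. In their solution both retentions are nondecreasing, and at most one class is ever ceded in full, on an initial interval of surplus levels.

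Recent results for two lines have the same character. Boonen and Dela Vega (2025) obtained increasing retentions for independent lines. For proportional treaties, Boonen et al. (2026) obtained monotonicity under nonnegative correlation and found reversals under negative correlation. Since thinning produces only nonnegative correlations, one might expect the monotone picture to hold for any number of classes.

In this paper we find exactly when it holds and what replaces it when it fails. Call a class *regular* if its claim number has nonnegative partial correlation with every other claim number, given any set of the remaining ones. Our main result, Theorem 5.1, applies to every class in every thinning structure.

- The retention of a regular class is always nondecreasing in the surplus.
- The retention of an irregular class can equal any prescribed smooth nonnegative function on any prescribed interval $[0,L]$, with the thinning structure held fixed.

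Thus the dependence structure either forces monotonicity or permits every shape. When the covariance matrix of the claim numbers is invertible, all classes are regular exactly when its inverse has no positive off-diagonal entry.

Three further results explain why the case treated by Chen et al. (2020) is special. Firstly, whenever two or more classes are retained, at least two retentions increase with the surplus, and the number two cannot be improved (Theorem 5.2). Secondly, dependence alone can approximate arbitrary shapes in a portfolio whose classes have identical claim distributions, intensities and loadings (Theorem 6.1). Thirdly, the two regimes of their solution become at most $n$ regimes when all classes are regular, but can become $2^{n-O(1)}$ regimes otherwise (Theorem 6.2).

Some of our ideas have precedents outside insurance. Cottle (1972) and Kaneko (1977) related monotone solutions of parametric complementarity problems to M-matrices. Cottle's condition concerns the matrix itself, whereas ours concerns its inverse and is the total positivity condition of Karlin and Rinott (1983). The irregular alternative is in the spirit of Debreu (1974) and Boldrin and Montrucchio (1986), who realize arbitrary behaviour by constructing preferences. Here the dividend criterion is fixed. Exponentially long solution paths are known for complementarity problems (Murty, 1978) and the Lasso (Mairal and Yu, 2012). The folding device in Section 6 is standard in the theory of neural networks; see Telgarsky (2016).

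Section 2 describes the model. Sections 3 and 4 are preparatory and adapt known arguments to obtain the optimal policy for $n$ classes. Section 5 proves the dichotomy, Section 6 treats classes with identical claims and loadings, and Section 7 gives examples.

## 2 The Model

There are $n$ classes of business and $m$ sources of events. The sources are independent Poisson processes with intensities $\lambda_1,\dots,\lambda_m>0$. An event of source $i$ causes a claim in class $l$ with probability $p_{il}$, independently over classes and events. We call $(\lambda_i,p_{il})$ the *thinning structure*, and put

$$
c_l=c_{ll}=\sum_i\lambda_ip_{il},\qquad c_{lj}=\sum_i\lambda_ip_{il}p_{ij}\quad(l\ne j).
$$

We assume $c_l>0$. The matrix $C=(c_{lj})$ is the covariance matrix of the claim numbers in one unit of time. It is positive semidefinite and has nonnegative entries. Its submatrix with rows in $A$ and columns in $B$ is written $C_{AB}$.

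Claim sizes are independent of one another and of the claim numbers. Those of class $l$ are distributed as $Y_l$, with distribution function $F_l$ and mean $\mu_l$. As in Chen et al. (2020), we assume that $EY_l^2<\infty$ and $0=F_l(0)<F_l(y)<1$ for $y>0$. Let

$$
g_l(q)=E(Y_l\wedge q)=\int_0^q\bar F_l(y)\,dy,\qquad \bar F_l=1-F_l .
$$

This function is concave, 1-Lipschitz and bounded by $\mu_l$. Both $g_l(q)$ and $q-g_l(q)$ are strictly increasing.

Premiums follow the expected value principle. The insurer's loading is $\eta_l>0$ and the reinsurer's is $\theta_l>\eta_l$. Set

$$
\beta_l=c_l\theta_l,\qquad \rho=\sum_lc_l(\theta_l-\eta_l)\mu_l>0 .
$$

A *treaty* is a vector $R$ of retained amounts $R_l=R_l(Y_l)$ with $0\le R_l\le Y_l$, identified up to null sets. The mean and variance of the net result per unit of time are

$$
d(R)=\beta\cdot ER-\rho,\qquad b^2(R)=\sum_lc_lER_l^2+\sum_{l\ne j}c_{lj}\,ER_l\,ER_j .
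$$

Equivalently,

$$
b^2(R)=(ER)^{\top}C\,ER+\sum_lc_l\operatorname{Var}R_l. \tag{2.1}
$$

Both $d$ and $b^2$ are largest when no reinsurance is bought. Denote their largest values by $\bar d=\sum_lc_l\eta_l\mu_l>0$ and $\bar b^2$.

The controlled surplus in the diffusion approximation is

$$
X_t=x+\int_0^td(R_s)\,ds+\int_0^tb(R_s)\,dB_s-\sum_{\tau_\nu\le t}\xi_\nu ,
$$

where $B$ is a Brownian motion. It is stopped at the ruin time $\tau=\inf\{t\ge0:X_t\le0\}$.

**Definition 2.1.** A strategy $\alpha=(R_t;\tau_\nu;\xi_\nu)$ is *admissible* if:

1. $R_t$ is a progressively measurable process of treaties, jointly measurable in the claim size;
2. the stopping times $\tau_\nu$ increase strictly while finite and tend to infinity;
3. $\xi_\nu$ is $\mathcal F_{\tau_\nu}$-measurable and $0<\xi_\nu\le X_{\tau_\nu-}$.

We use the weak formulation, so the filtered probability space is part of the strategy. Given a discount rate $\delta>0$, a transaction cost $K>0$ and a tax rate $1-k\in(0,1)$, define

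$$
V_\alpha(x)=E_x\sum_{\tau_\nu\le\tau}e^{-\delta\tau_\nu}(k\xi_\nu-K),\qquad V(x)=\sup_\alpha V_\alpha(x).
$$

A payment that liquidates the company is counted. A *specification* is a choice of the distributions $F_l$, the loadings $\eta_l,\theta_l$ and the rate $\delta$.

## 3 The optimal reinsurance form

For $z>0$, which will play the role of risk tolerance, let

$$
J_z(R)=z\,\beta\cdot ER-\tfrac12b^2(R).
$$

**Lemma 3.1.** *For every $z>0$, the system*

$$
q_l=y_l^+,\qquad y_l=z\theta_l-\sum_{j\ne l}\frac{c_{lj}}{c_l}\,g_j(q_j),\qquad l=1,\dots,n, \tag{3.1}
$$

*has a unique solution $q(z)$, which is continuous in $z$. The excess-of-loss treaty $Q(z)=(Y_l\wedge q_l(z))_l$ is the unique maximizer of $J_z$, and every treaty $R$ satisfies*

$$
J_z(R)\le J_z(Q(z))-\tfrac12b^2(R-Q(z)). \tag{3.2}
$$

**Proof.** Brouwer's theorem gives a solution in $\prod_l[0,z\theta_l]$. Let $Q$ be the corresponding treaty and put $\Delta=R-Q$. Expanding the quadratic form $b^2$ gives

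$$
J_z(R)-J_z(Q)=\sum_lc_lE[(y_l-Q_l)\Delta_l]-\tfrac12b^2(\Delta).
$$

If $y_l\le0$, then $Q_l=0$ and $\Delta_l\ge0$. If $y_l>0$, then $y_l-Q_l=0$ on $\{Y_l\ge y_l\}$, while $y_l-Q_l>0\ge\Delta_l$ on $\{Y_l<y_l\}$. Hence $(y_l-Q_l)\Delta_l\le0$, which proves (3.2).

If $b^2(\Delta)=0$, each $\Delta_l$ is constant by (2.1). That constant is zero, because $|\Delta_l|\le Y_l$ and $F_l(y)>0$ for all $y>0$. So the maximizer is unique. Since each $g_l$ is strictly increasing, the solution of (3.1) is unique too. Continuity follows from uniqueness and local boundedness. $\Box$

Write $u_l(z)=g_l(q_l(z))$. Since $c_{lj}\le c_l$, we have $z\theta_l-\sum_j\mu_j\le q_l(z)\le z\theta_l$. In particular, $q_l(z)\to\infty$ as $z\to\infty$. Also, $q(z)\ne0$ by (3.1). Define

$$
h(z)=\max_R\Big\{d(R)-\frac{b^2(R)}{2z}\Big\}=\frac{J_z(Q(z))}{z}-\rho .
$$

**Lemma 3.2.** *The function $h$ is continuously differentiable, with*

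$$
(zh(z))'=\beta\cdot u(z)-\rho,\qquad h'(z)=\frac{b^2(Q(z))}{2z^2}>0. \tag{3.3}
$$

*Moreover, $h(0+)=-\rho$ and $h(\infty)=\bar d$. Thus $h$ has a unique zero $z_0$.*

**Proof.** The function $zh(z)$ is a maximum of affine functions of $z$. It has the subgradient $\beta\cdot u(z)-\rho$, which is continuous. This gives (3.3). The limits follow from $-\rho\le h(z)\le\beta\cdot u(z)-\rho$ and $\bar d-\bar b^2/(2z)\le h(z)\le\bar d$. $\Box$

**Remark 3.1.** The quantities $d$ and $b^2$ are exact moments of the compound Poisson model. Hence $q(z)$ is also the efficient path for the mean–variance retention problem of de Finetti (1940), with arbitrary treaties allowed. In that interpretation our results on its shape involve no approximation. For dividends, we work only in the diffusion model.

## 4 Solution to QVI and verification theorem

Let $\mathcal L^Rv=\frac12b^2(R)v''+d(R)v'$. The quasi-variational inequality (QVI) of the problem is

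$$
\max\Big\{\sup_R\mathcal L^Rv(x)-\delta v(x),\ \sup_{0<\xi\le x}[v(x-\xi)+k\xi-K]-v(x)\Big\}=0,\qquad v(0)=0 .
$$

We follow the construction of Chen et al. (2020), using $z$ in place of the retention of one class as the parameter. Put

$$
\chi(z)=\int_{z_0}^z\frac{h'(s)}{\delta+h(s)/s}\,ds,\qquad x_0=\chi(\infty)\le\bar d/\delta. \tag{4.1}
$$

Let $Z:[0,x_0)\to[z_0,\infty)$ be the increasing inverse of $\chi$. On $[0,x_0]$ define

$$
U(x)=\exp\int_x^{x_0}\frac{dy}{Z(y)},\qquad W(x)=\int_0^xU(y)\,dy .
$$

By (4.1), $(h(Z)U)'=\delta U$, so $h(Z)W'=\delta W$. Since $W''=-W'/Z$, we obtain

$$
\sup_R\mathcal L^RW=\delta W \tag{4.2}
$$

on $[0,x_0)$, with unique maximizer $Q(Z(x))$. At $x_0$ we have $(W,W',W'')=(\bar d/\delta,1,0)$.

Continue $W$ beyond $x_0$ as the solution of $\frac12\bar b^2W''+\bar dW'=\delta W$ with these initial values. If $r_-<0<r_+$ are the characteristic roots, then

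$$
U(x)=W'(x)=\frac{r_+e^{r_-(x-x_0)}-r_-e^{r_+(x-x_0)}}{r_+-r_-},\qquad x\ge x_0 .
$$

This function increases strictly to infinity. Hence $W\in C^2[0,\infty)$, and (4.2) also holds for $x\ge x_0$. There the unique maximizer is to buy no reinsurance.

The continuous function $\gamma\mapsto\int_0^\infty(k-\gamma U(y))^+dy$ decreases strictly from $\infty$ to $0$ on $(0,k]$. Let $\gamma^*$ be the point where it equals $K$. Then $\{\gamma^*U\le k\}=[\tilde x,\hat x]$ with $0\le\tilde x<x_0<\hat x$. Define

$$
v(x)=\gamma^*W(x\wedge\hat x)+k(x-\hat x)^+ ,
$$

and

$$
q_l^*(x)=q_l(Z(x))\ \text{ for }x<x_0,\qquad q_l^*(x)=\infty\ \text{ for }x\ge x_0. \tag{4.3}
$$

**Theorem 4.1 (Verification theorem).** *We have $V=v$. It is optimal to use the retentions $q^*(X_t)$ and to pay the surplus down to $\tilde x$ whenever it is at least $\hat x$. Every optimal strategy uses these retentions, almost surely, at almost every time before ruin.*

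**Proof.** The function $v$ is increasing and has a bounded Lipschitz derivative. For $y<x$,

$$
k(x-y)-[v(x)-v(y)]=\int_y^x(k-v'(s))\,ds\le K,
$$

with equality when $y=\tilde x$ and $x\ge\hat x$. On $[0,\hat x]$ the function $v$ satisfies (4.2), where we take the left second derivative at $\hat x$. For $x>\hat x$,

$$
\mathcal L^Rv(x)-\delta v(x)\le k\bar d-\delta v(\hat x)=-\tfrac12\bar b^2\gamma^*W''(\hat x)<0 .
$$

For any admissible strategy, the generalized Itô formula gives

$$
\begin{aligned}
v(x)={}&E\big[e^{-\delta(t\wedge\tau)}v(X_{t\wedge\tau})\big]+E\int_0^{t\wedge\tau}e^{-\delta s}(\delta v-\mathcal L^{R_s}v)(X_s)\,ds\\
&+E\sum_{\tau_\nu\le t\wedge\tau}e^{-\delta\tau_\nu}\big[v(X_{\tau_\nu-})-v(X_{\tau_\nu})\big].
\end{aligned}
$$

The first term and the integrand are nonnegative. Each bracket in the sum is at least $(k\xi_\nu-K)^+$. Letting $t\to\infty$ yields

$$
v(x)\ge V_\alpha(x)+E\int_0^\tau e^{-\delta s}(\delta v-\mathcal L^{R_s}v)(X_s)\,ds. \tag{4.4}
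$$

The proposed feedback gives bounded continuous coefficients, so a weak solution exists between payments. Restarting it independently after each payment gives an admissible strategy, since the cycle lengths after the first payment are positive and identically distributed. Under this strategy the integrand vanishes, each bracket equals $k\xi_\nu-K$, and $X$ is bounded. Its value is therefore $v(x)$.

Finally, (4.4) forces the integrand to vanish under any optimal strategy. The last assertion follows from uniqueness of the maximizer in (4.2). $\Box$

We may therefore speak of *the* optimal retention $q_l^*$. It does not depend on $k$ or $K$. Class $l$ is *ceded in full* at $x$ if $q_l^*(x)=0$.

## 5 The shape of the optimal policy

Let $l\ne j$, and let $A\subset\{1,\dots,n\}\setminus\{l,j\}$ be such that $C_{AA}$ is invertible. The partial covariance of the claim numbers of $l$ and $j$, given those in $A$, is

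$$
c_{lj\cdot A}=c_{lj}-C_{lA}C_{AA}^{-1}C_{Aj},\qquad c_{lj\cdot\emptyset}=c_{lj}.
$$

**Definition 5.1.** Class $l$ is *regular* if $c_{lj\cdot A}\ge0$ for all such $j$ and $A$. Otherwise it is *irregular*.

**Theorem 5.1 (Dichotomy).** *Fix any thinning structure and any class $l$.*

*(i) If $l$ is regular, then for every specification there is $\bar x_l\in[0,x_0)$ such that $q_l^*$ vanishes on $[0,\bar x_l)$ and is strictly increasing on $[\bar x_l,x_0)$.*

*(ii) If $l$ is irregular, then for every $L>0$ and every nonnegative $f\in C^\infty(\mathbb R)$ there is a specification for which $x_0>L$ and*

$$
q_l^*(x)=f(x),\qquad 0\le x\le L .
$$

*The claims of class $l$ can be taken exponential, and all claim densities smooth and positive.*

We first express regularity in the form that the proof needs.

**Lemma 5.1.** *(a) Suppose $l$ is regular and $l\in S\subset\{1,\dots,n\}$. For every positive diagonal matrix $D$, row $l$ of $(C_{SS}+D)^{-1}$ has no positive off-diagonal entry.*

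*(b) If $l$ is irregular, then row $l$ of $(C+D)^{-1}$ has a positive off-diagonal entry for some positive diagonal matrix $D$.*

**Proof.** Let $M=C_{SS}+D$, $j\in S\setminus\{l\}$ and $B=S\setminus\{l,j\}$. The $\{l,j\}$ block of $M^{-1}$ is the inverse of a positive definite $2\times2$ Schur complement. Hence $(M^{-1})_{lj}$ has the sign opposite to that of

$$
\det\begin{pmatrix}c_{lj}&C_{lB}\\C_{Bj}&M_{BB}\end{pmatrix}
=\sum_{A\subset B}\Gamma_A\prod_{i\in B\setminus A}D_i,\qquad
\Gamma_A=\det\begin{pmatrix}c_{lj}&C_{lA}\\C_{Aj}&C_{AA}\end{pmatrix}.
$$

If $C_{AA}$ is invertible, then $\Gamma_A=c_{lj\cdot A}\det C_{AA}$. Otherwise $\Gamma_A=0$, because a null vector of $C_{AA}$, extended by zeros, is a null vector of the positive semidefinite matrix $C$. This proves (a).

For (b), take $S=\{1,\dots,n\}$ and choose $j,A$ with $\Gamma_A<0$. Set $D_i=1/\Lambda$ on $A$ and $D_i=\Lambda$ elsewhere. As $\Lambda\to\infty$, the term indexed by $A$ dominates the sum. $\Box$

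### 5.1 The case of a regular class

Put $e_j=c_j(y_j-u_j)$, with $y_j$ as in (3.1). Then

$$
Cu+e=z\beta. \tag{5.1}
$$

The function $\varphi_j(u)=c_j(g_j^{-1}(u)-u)$ is convex and strictly increasing, with $\varphi_j(0)=0$. We have $e_j=\varphi_j(u_j)>0$ when $u_j>0$, and $e_j\le0$ when $u_j=0$.

Fix $z<z'$, and mark the quantities at $z'$ with a prime. Let $\kappa=(z'-z)/z$, $\Delta=u'-u$ and $S=\{j:u_j+u_j'>0\}$. In this subsection all vectors are restricted to $S$.

**Lemma 5.2.** *There is a positive diagonal matrix $D$ such that $\zeta=Du-e$ has nonnegative entries and*

$$
\Delta=\kappa\big[u-(C_{SS}+D)^{-1}\zeta\big]. \tag{5.2}
$$

**Proof.** For $j\in S$ we find $D_j>0$ with $e_j'-e_j=D_j\Delta_j$ and $D_ju_j\ge e_j$. If $\Delta_j=0$, then $u_j>0$ and $e_j'=e_j$, so we take $D_j=e_j/u_j$. Otherwise we take $D_j=(e_j'-e_j)/\Delta_j$ and check three cases.

- If $u_j=0$, then $e_j\le0<e_j'$, and both requirements hold.
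- If $u_j'=0$, then $e_j'\le0$, so $D_j\ge e_j/u_j>0$.
- If $u_j,u_j'>0$, convexity of $\varphi_j$ gives $D_j\ge\varphi_j(u_j)/u_j>0$.

Subtracting (5.1) at the two points gives

$$
(C_{SS}+D)\Delta=\kappa(C_{SS}u+e)=\kappa[(C_{SS}+D)u-\zeta],
$$

which is (5.2). $\Box$

**Proof of Theorem 5.1(i).** Suppose $u_l>0$, and let $M=C_{SS}+D$. Since $M-D$ is positive semidefinite, $(M^{-1})_{ll}\le1/D_l$. Lemma 5.1(a) and (5.2) now give

$$
\Delta_l\ge\kappa(u_l-\zeta_l/D_l)=\kappa e_l/D_l>0 .
$$

Thus $q_l(z)$ increases strictly once it is positive. It is continuous and tends to infinity, so the assertion follows from (4.3). $\Box$

The same identity shows how much of the two-class result holds without any condition on the dependence.

**Theorem 5.2.** *Take any thinning structure and specification, and let $x<x'<x_0$. If at least two classes have positive retention at $x$, then at least two classes satisfy $q_j^*(x')>q_j^*(x)$.*

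**Proof.** Take $z=Z(x)$ and $z'=Z(x')$, so that $|S|\ge2$. If the assertion fails, there is $l\in S$ such that $\Delta_j\le0$ for all $j\in S\setminus\{l\}$. Put $w=u-\Delta/\kappa$. By (5.2),

$$
C_{SS}w=\zeta-Dw=-e+D\Delta/\kappa .
$$

For $j\ne l$ we have $u_j>0$, so $w_j>0$ and $(C_{SS}w)_j<0$. Since $C$ has nonnegative entries, this forces $w_l<0$. Then $(C_{SS}w)_l=\zeta_l-D_lw_l>0$. It follows that $w^\top C_{SS}w<0$, which is impossible. $\Box$

### 5.2 The case of an irregular class

We prove a stronger statement, which prescribes several retentions at once.

**Definition 5.2.** Let $T$ be a nonempty proper subset of the classes, with complement $H$. We call $T$ *free* if $C_{TH}$ has rank $|T|$ and there are a positive diagonal matrix $D$ and a vector $\pi\in\mathbb R^H$ such that

$$
C_{TH}\pi=0,\qquad \zeta:=(C_{HH}+D)\pi\ \text{ has strictly positive entries}. \tag{5.3}
$$

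**Lemma 5.3.** *If $l$ is irregular, then $\{l\}$ is free.*

**Proof.** Take $M=C+D$ with $(M^{-1})_{lj}>0$, as in Lemma 5.1(b), and let $a=C_{lH}M_{HH}^{-1}$. Block inversion gives $(M^{-1})_{lH}=-(M^{-1})_{ll}\,a$. Thus $a_j<0$, and in particular $C_{lH}\neq0$. The vector $a$ also has a positive entry, since otherwise $c_{lj}=(aM_{HH})_j<0$. Hence $a\zeta=0$ for some strictly positive vector $\zeta$. Take $\pi=M_{HH}^{-1}\zeta$. $\Box$

Theorem 5.1(ii) is therefore a special case of the next result.

**Theorem 5.3.** *Let $T$ be free, let $L>0$, and let $f_l\in C^\infty(\mathbb R)$ be nonnegative for $l\in T$. There is a specification with $x_0>L$ and $q_l^*=f_l$ on $[0,L]$ for all $l\in T$. All its claim densities are smooth and positive, and those in $T$ are exponential.*

**Proof.** We first build a specification in which the classes in $T$ stay exactly on the boundary of full cession over an interval of $z$. We then perturb the other claim distributions, in a way that preserves the relation between $z$ and the surplus.

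*Step 1: a reference path.* Scale $\pi$ so that $|\pi_j|\le1/8$ for all $j$. Define the reinsurer's loadings by

$$
\beta_H=(C_{HH}+D)\mathbf 1,\qquad\beta_T=C_{TH}\mathbf 1 .
$$

They are positive, since no row of $C_{TH}$ is zero. For $z\in I=[1/2,2]$, put $u_l^0=q_l^0=0$ for $l\in T$, and

$$
u_j^0(z)=z-z^2\pi_j,\qquad q_j^0(z)=u_j^0(z)+\frac{D_ju_j^0(z)+z^2\zeta_j}{c_j},\qquad j\in H .
$$

Substitution and (5.3) show that, for every class $j$,

$$
c_jq_j^0+\sum_{i\ne j}c_{ji}u_i^0=z\beta_j. \tag{5.4}
$$

For $j\in H$, the functions $u_j^0$ and $q_j^0$ are positive and have positive derivatives on $I$. Moreover,

$$
1<\frac{q_j^0}{u_j^0}=1+\frac1{c_j}\Big(D_j+\frac{z\zeta_j}{1-z\pi_j}\Big)
<1+\frac1{c_j}\Big(D_j+\frac{2z\zeta_j}{1-2z\pi_j}\Big)=\frac{dq_j^0}{du_j^0}.
$$

The last expression has a strictly positive derivative in $z$. Hence the relation $g_j(q_j^0(z))=u_j^0(z)$ defines a smooth function on $[q_j^-,q_j^+]:=q_j^0(I)$ with

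$$
g_j''<0,\qquad 0<g_j'(q)<g_j(q)/q<1 .
$$

Extend $g_j'$ to a smooth function $\bar F_j$ on $[0,\infty)$ that has strictly negative derivative, has an exponential tail, and satisfies

$$
\bar F_j(0)=1,\qquad\int_0^{q_j^-}\bar F_j(y)\,dy=g_j(q_j^-).
$$

The integral condition can be met because $g_j(q_j^-)$ lies strictly between $q_j^-g_j'(q_j^-)$ and $q_j^-$. This defines the claim distribution of class $j\in H$. Give the classes in $T$ standard exponential claims. By (5.4) and Lemma 3.1, $q(z)=q^0(z)$ on $I$.

*Step 2: the surplus scale.* The number $\rho_0=\max_RJ_1(R)$ does not involve $\eta$, and $0<\rho_0<\beta\cdot\mu$. Set

$$
\eta_j=\Big(1-\frac{\rho_0}{\beta\cdot\mu}\Big)\theta_j\ \text{ for all }j,\qquad\delta=1 .
$$

Then $\rho=\rho_0$, so $z_0=1$. By (3.3), $h$ is smooth on $I$. Thus (4.1) defines a smooth function $\chi$ on a neighbourhood of $[1,3/2]$. Put $L_0=\chi(3/2)$. Using a cutoff, choose smooth nonnegative functions $\psi_l$, compactly supported in $(1/2,2)$, with

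$$
\psi_l(z)=f_l\big(L\chi(z)/L_0\big),\qquad 1\le z\le3/2,\quad l\in T .
$$

*Step 3: the perturbation.* Consider the linear map

$$
\mathbb R^H\ni w\longmapsto(C_{TH}w,\ \beta_H\cdot w)\in\mathbb R^T\times\mathbb R .
$$

It is onto. Indeed, $C_{TH}$ has full row rank, and its kernel contains $\pi$, for which $\beta_H\cdot\pi=\mathbf 1\cdot\zeta>0$. Fix a linear right inverse.

For $\varepsilon>0$ and $l\in T$, put $q_l^\varepsilon=\varepsilon\psi_l$ and $u_l^\varepsilon=g_l(\varepsilon\psi_l)$. Use the right inverse to define $w^\varepsilon(z)$ by

$$
(C_{TH}w^\varepsilon)_l=-c_lq_l^\varepsilon-\sum_{i\in T\setminus\{l\}}c_{li}u_i^\varepsilon\quad(l\in T),\qquad
\beta_H\cdot w^\varepsilon=-\beta_T\cdot u_T^\varepsilon. \tag{5.5}
$$

For $j\in H$, set

$$
u_j^\varepsilon=u_j^0+w_j^\varepsilon,\qquad q_j^\varepsilon=\frac1{c_j}\Big(z\beta_j-\sum_{i\ne j}c_{ji}u_i^\varepsilon\Big).
$$

By (5.5), the pair $(q^\varepsilon,u^\varepsilon)$ satisfies (5.4) for every class, and

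$$
\beta\cdot u^\varepsilon(z)=\beta\cdot u^0(z),\qquad z\in I. \tag{5.6}
$$

The differences $q^\varepsilon-q^0$ and $u^\varepsilon-u^0$ are smooth, vanish near the endpoints of $I$, and are $O(\varepsilon)$ in $C^2(I)$. For small $\varepsilon$ and $j\in H$, the relation $g_j^\varepsilon(q_j^\varepsilon(z))=u_j^\varepsilon(z)$ therefore defines a smooth function on $[q_j^-,q_j^+]$ with negative second derivative. It agrees with $g_j$ near both endpoints, and we extend it by $g_j$ outside this interval. Then $(g_j^\varepsilon)'$ is a survival function with a smooth positive density, an exponential tail and the same mean as $F_j$.

Use these distributions in $H$, and keep the rest of the specification. In particular, $\rho$ is unchanged. By Lemma 3.1, the new solution of (3.1) on $I$ is $q^\varepsilon$.

At $z=1/2$ the retained claims have the same distributions as before, so $h(1/2)$ is unchanged. By (3.3) and (5.6), $h$ is then unchanged on all of $I$. Hence $z_0=1$, and $\chi$ is unchanged on $[1,2]$. Now (4.3) gives $x_0>L_0$ and

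$$
q_l^*(x)=\varepsilon f_l(Lx/L_0),\qquad 0\le x\le L_0,\quad l\in T. \tag{5.7}
$$

*Step 4: scaling.* Multiply all claims by $a$, all loadings by $s$, and $\delta$ by $s^2$. From (3.1), the definition of $h$, and (4.1),

$$
q_{\rm new}(az/s)=a\,q(z),\qquad h_{\rm new}(az/s)=as\,h(z),\qquad\chi_{\rm new}(az/s)=(a/s)\chi(z).
$$

Thus $q^*_{\rm new}(x)=a\,q^*(sx/a)$. With $a=1/\varepsilon$ and $s=aL_0/L$, equation (5.7) becomes the assertion. $\Box$

Every closed subset of $\mathbb R$ is the zero set of a smooth nonnegative function. So, within $[0,L]$, an irregular class can be ceded in full on exactly a prescribed compact set, such as a Cantor set.

**Corollary 5.1.** *If $C$ is invertible, the following are equivalent.*

1. *For every specification, all retentions are nondecreasing in the surplus.*
2. *For every specification, the set of fully ceded classes changes only finitely often as the surplus increases.*
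3. *The matrix $C^{-1}$ has no positive off-diagonal entry.*

*In that case the set of fully ceded classes changes at most $n-1$ times.*

**Proof.** By Theorem 5.1, each of 1 and 2 is equivalent to regularity of all classes. In that case the set of fully ceded classes shrinks as the surplus grows. It never contains all $n$ classes, which gives the bound.

For $S=A\cup\{l,j\}$, the entry $(C_{SS}^{-1})_{lj}$ has the sign opposite to that of $c_{lj\cdot A}$. Hence regularity implies 3. Conversely, write $G=C_{SS}^{-1}$. Deleting an index $i$ from $S$ replaces $G_{lj}$ by $G_{lj}-G_{li}G_{ij}/G_{ii}$. This keeps the off-diagonal entries nonpositive, so 3 implies regularity. $\Box$

**Remark 5.1.** Prescribing both the height of $f$ and the length $L$ may require large loadings. Prescribing only the shape does not. Taking any $s>0$ and $a=sL/L_0$ in Step 4 gives $q_l^*=a\varepsilon f_l$ on $[0,L]$. The loadings are then independent of the $f_l$ and can be as small as we wish.

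**Remark 5.2.** For given loadings, oscillations cannot be both large and numerous. Put $w(z)=u(z)/z$ and $\Psi(z)=z^{-2}\max_RJ_z(R)$. Dropping the cross terms of $b^2$ gives $0\le\Psi\le\frac12\sum_lc_l\theta_l^2$. For $z<z'$, inequality (3.2) with $R=(z/z')Q(z')$ gives

$$
(w(z')-w(z))^\top C\,(w(z')-w(z))\le2[\Psi(z)-\Psi(z')].
$$

The sum of these squared increments along any increasing sequence is therefore at most $\sum_lc_l\theta_l^2$.

## 6 Classes with identical claims and loadings

Section 5 fixed the dependence and varied the specification. We now do the reverse. Fix a claim distribution $F$ satisfying the assumptions of Section 2, loadings $\theta>\eta>0$, and a rate $\delta$. All classes share these data, and we write $g$ for the common function $g_l$. Fix also $\lambda>0$. Let $q^\circ=\theta Z^\circ$, defined on $[0,x_0^\circ)$, be the optimal retention for a single class of intensity $\lambda$.

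A *triangular system* is a family of functions of $\sigma>0$ defined recursively by

$$
\hat y_l(\sigma)=\sigma-\sum_{j<l}a_{lj}\,g\big(\hat y_j(\sigma)^+\big),\qquad a_{lj}\in[0,1],\quad l=1,\dots,n. \tag{6.1}
$$

**Lemma 6.1.** *Given (6.1), take $n$ sources with $\lambda_i=\lambda\varepsilon^{i-1}$. Let $p_{ii}=1$, $p_{ij}=a_{ij}$ for $j<i$, and $p_{ij}=0$ for $j>i$. Let $L<x_0^\circ$. Then $x_0>L$ for small $\varepsilon$, and as $\varepsilon\to0$,*

$$
y_l(Z(x))\longrightarrow\hat y_l(q^\circ(x))\quad\text{uniformly on }[0,L].
$$

**Proof.** We have $c_l=\lambda_l(1+O(\varepsilon))$, and $c_{lj}=\lambda_l(a_{lj}+O(\varepsilon))$ for $j<l$. Hence $c_{lj}/c_l$ is $a_{lj}+O(\varepsilon)$ for $j<l$, and is $O(\varepsilon)$ for $j>l$. Since $g$ is bounded and 1-Lipschitz, induction on $l$ in (3.1) gives $y_l(z)=\hat y_l(\theta z)+O(\varepsilon)$, uniformly in $z$.

Next, $c_1\to\lambda$, all other entries of $C$ tend to zero, and $q_1(z)\to\theta z$. By (3.3), $h$ and $h'$ converge locally uniformly to their one-class counterparts. Hence $z_0$ converges, and $\chi$ converges locally uniformly. These functions $\chi$ and their limit are continuous and strictly increasing, so their inverses converge uniformly on $[0,L]$. $\Box$

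**Lemma 6.2.** *Let $\Sigma\subset(0,\infty)$ be a compact interval. Every continuous function $f$ on $\Sigma$ with $0\le f(\sigma)\le\sigma$ is a uniform limit of functions $\hat y_l^+$ from triangular systems.*

**Proof.** Let $\mathcal K$ consist of the finite nonnegative combinations of functions $g(\hat y_l^+)$, taken from all triangular systems. If $\phi\in\mathcal K$, then $\sigma-\phi$ is a component of some triangular system. To see this, place the systems involved side by side, repeat them to produce weights larger than one, and append one equation. Consequently,

$$
\mathcal N\phi:=g\big((\sigma-\phi)^+\big)\in\mathcal K .
$$

In particular $g=\mathcal N0\in\mathcal K$. We shall use the following property.

(P) If $\phi\in\mathcal K$ is positive on a compact set $\Sigma_0$ and zero on a set $\Sigma_1$, then for large $\Lambda$ the function $\mathcal N(\Lambda\phi)$ equals $0$ on $\Sigma_0$ and $g$ on $\Sigma_1$. It lies between $0$ and $g$ everywhere.

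Since $g(\sigma)>\sigma\bar F(\sigma)$, the ratio $g(\sigma)/\sigma$ is strictly decreasing. Hence

$$
\phi_s:=\mathcal N\big(sg/g(s)\big) \tag{6.2}
$$

is zero on $(0,s]$ and positive on $(s,\infty)$.

Let $s\in\Sigma$ and $0<\ell<s$. Applying (P) to $\phi_{s-\ell}$ gives an element of $\mathcal K$ that is zero on $\Sigma\cap[s,\infty)$ and positive on $(0,s-\ell]$. Adding $\phi_s$ gives one that is zero at $s$ and positive on $\Sigma\setminus(s-\ell,s+\ell)$. Another application of (P) gives one that is positive at $s$ and zero on $\Sigma\setminus(s-\ell,s+\ell)$.

Now let $\Sigma_0,\Sigma_1$ be disjoint compact subsets of $\Sigma$. A finite sum of the functions just constructed is positive on $\Sigma_0$ and zero on $\Sigma_1$. Thus (P) applies to every such pair.

Put $\Phi=\sigma-f$, and fix a positive integer $M$. For $1\le i\le\lceil M\max(\Phi/g)\rceil$, choose $\omega_i\in\mathcal K$ between $0$ and $g$ that equals $0$ on $\{\Phi/g\le(i-1)/M\}$ and equals $g$ on $\{\Phi/g\ge i/M\}$. Then $\phi=M^{-1}\sum_i\omega_i$ satisfies $|\phi-\Phi|\le g/M$. Therefore $|(\sigma-\phi)^+-f|\le g/M$ on $\Sigma$. $\Box$

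We also need to *split* classes. Given positive integers $n_l$, divide class $l$ into $n_l$ subclasses. Replace source $i$ by $\prod_ln_l$ sources that share its intensity equally, one for each choice of a subclass in every class. Such a source hits the chosen subclass of $l$ with probability $p_{il}$, and does not hit the other subclasses of $l$.

The new claim intensities are $c_l/n_l$. The new covariances are $c_{lj}/(n_ln_j)$ between subclasses of different classes, and zero between different subclasses of one class. By (3.1), every subclass of $l$ has the retention $q_l(z)$. The function $h$, and hence $Z$, is unchanged.

**Theorem 6.1.** *Let $0<L<x_0^\circ$ and $\varepsilon_0>0$. Let $f_1,\dots,f_r$ be continuous on $[0,L]$, with $0\le f_i\le q^\circ$. There is a thinning structure with $c_1=\dots=c_n$, $|\sum_lc_l-\lambda|<\varepsilon_0$ and $x_0>L$, such that*

$$
\max_{0\le x\le L}|q_i^*(x)-f_i(x)|<\varepsilon_0,\qquad i=1,\dots,r .
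$$

**Proof.** Apply Lemma 6.2 to each $f_i\circ(q^\circ)^{-1}$ on $q^\circ([0,L])$, and place the resulting systems side by side. By continuity, the weights may be taken rational. Apply Lemma 6.1 with a small rational $\varepsilon$. All ratios $c_l/\lambda$ are then rational, so splitting makes the intensities equal. Finally, relabel the classes. $\Box$

That construction may need very many classes. The next one doubles the number of regimes with each added class.

**Theorem 6.2.** *There is an integer $n_0$, depending only on the data fixed in this section, with the following property. For every $n>n_0$ there is a thinning structure with $n$ classes and $n$ sources whose optimal policy has at least $2^{n-n_0}$ different sets of fully ceded classes. Each set occurs on an open interval of surplus levels.*

Since there are only $2^n$ sets of classes, this is sharp up to the constant factor.

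**Proof.** *Step 1: two auxiliary functions.* Fix $s>q^\circ(0)$, put $a=s/g(s)$, and let $\phi=\phi_s$ be given by (6.2). Since $a\bar F(s)<1$, the function $\sigma-ag(\sigma)$ is strictly increasing on $[s,\infty)$. Hence $g$ and $\phi$ are differentiable outside a countable set. As $\sigma\downarrow s$ outside that set,

$$
\phi(\sigma)\to0,\qquad\phi'(\sigma)\to1-a\bar F(s)>0 .
$$

We can therefore fix a point of differentiability $\sigma^*>s$ at which

$$
g'/g<1/\sigma^*<\phi'/\phi .
$$

So $(\sigma^*,1)$ is interior to the cone spanned by $(g,g')(\sigma^*)$ and $(\phi,\phi')(\sigma^*)$. Choose $\kappa>0$ and an integer $M\ge a$ such that every vector within maximum-norm distance $\kappa$ of $(\sigma^*,1)$ is a combination of these two vectors with coefficients in $[0,M]$. Put $n_0=2M$ and $r=n-n_0$.

*Step 2: the triangular system.* Take $M$ components equal to $\sigma$, followed by $M$ components equal to $\sigma-ag(\sigma)$. Let $t_i=1-2^{-i}$ and $0<\ell\le1$. For $i=1,\dots,r$, choose a combination $\Phi_i$ of $g$ and $\phi$, with coefficients in $[0,M]$, such that

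$$
\Phi_i(\sigma^*)=\sigma^*-\ell\kappa2^{-i}t_i,\qquad\Phi_i'(\sigma^*)=1+\kappa2^{-i}.
$$

Define

$$
\hat y_{n_0+i}=\sigma-\Phi_i-\sum_{j=1}^{i-1}2^{j+1-i}\,g\big(\hat y_{n_0+j}^{\,+}\big).
$$

After each coefficient of $\Phi_i$ is spread over $M$ identical components, all weights lie in $[0,1]$. So this is a triangular system.

The coefficients of $\Phi_i$ are bounded, and $g(y)/y\to1$ as $y\downarrow0$. Induction on $i$ therefore shows that, for each fixed $v\in(0,1)$,

$$
\lim_{\ell\downarrow0}\frac{\hat y_{n_0+i}(\sigma^*+\ell v)}{\ell\kappa2^{-i}}=\omega_i(v),\qquad
\omega_i(v):=t_i-v-2\sum_{j<i}\omega_j(v)^+. \tag{6.3}
$$

*Step 3: folding.* Put $v_i=v+2\sum_{j\le i}\omega_j(v)^+$. Then

$$
\omega_i=t_i-v_{i-1},\qquad v_i=t_i+|v_{i-1}-t_i| .
$$

The point $t_i$ is the midpoint of $(t_{i-1},1)$. The map $v_{i-1}\mapsto v_i$ sends each open half of this interval bijectively onto $(t_i,1)$. On one half $\omega_i$ is positive, and on the other it is negative. By induction, $(\omega_1,\dots,\omega_r)$ takes all $2^r$ strict sign patterns on $(0,1)$.

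Choose one point $v$ for each pattern. By (6.3), for small $\ell$ the last $r$ components of the system have the same patterns at the points $\sigma^*+\ell v$. These points lie in $q^\circ((0,L))$ for some $L<x_0^\circ$. By Lemma 6.1, for small $\varepsilon$ the functions $y_{n_0+i}(Z(x))$ also take all these patterns. By continuity, each pattern holds on an open interval. Since $q_l^*(x)=y_l(Z(x))^+$, the theorem follows. $\Box$

## 7 Examples

**Example 7.1 (Regular structures).** All classes are regular in each of the following cases.

(a) *Two classes.* The only partial covariance is $c_{12}\ge0$. This recovers the monotonicity in Chen et al. (2020).

(b) *At most one source affects several classes.* Then $C+D$ is a positive diagonal matrix plus $\lambda pp^\top$, with $p\ge0$. By the Sherman–Morrison formula its inverse has no positive off-diagonal entry, and Lemma 5.1(b) rules out irregular classes.

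(c) *Nested common shocks.* Suppose all $p_{il}\in\{0,1\}$, and any two sets $S_i=\{l:p_{il}=1\}$ are disjoint or nested. Start from $D$ and add the matrices $\lambda_i\mathbf 1_{S_i}\mathbf 1_{S_i}^\top$ in order of increasing $|S_i|$. At each step the current matrix is block diagonal with respect to $S_i$ and its complement. The Sherman–Morrison formula shows that the inverse keeps nonpositive off-diagonal entries and nonnegative row sums. Lemma 5.1(b) applies again. This is the ultrametric property of Martínez et al. (1994).

**Example 7.2 (Irregular structures).** Suppose that classes $l$ and $j$ never have a claim together, but each shares events with class $i$. Then $c_{lj\cdot\{i\}}=-c_{li}c_{ij}/c_i<0$, so both are irregular.

For a larger example, take classes $0,1,\dots,2r$, with one common shock for each pair $\{0,i\}$ and each pair $\{i,r+i\}$, $1\le i\le r$. The set $T=\{r+1,\dots,2r\}$ is free: take for $\pi$ the unit vector of class $0$, with any positive diagonal $D$. By Theorem 5.3, any $r$ smooth nonnegative functions are simultaneously optimal retentions on $[0,L]$ in a portfolio of $2r+1$ classes.

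**Example 7.3 (Exponential claims).** Take two sources of intensity one. The first hits classes 1 and 2, and the second hits classes 2 and 3. Class 2 is regular and the other two are irregular. Let the claims be exponential with means $(1,10,1)$, and let $\theta=(0.6,0.3,0.2)$ and $\eta=0.98\,\theta$. System (3.1) reads

$$
q_1=(0.6z-u_2)^+,\qquad q_2=\Big(0.3z-\frac{u_1+u_3}2\Big)^+,\qquad q_3=(0.2z-u_2)^+ .
$$

Its solution, rounded to two decimals, is as follows.

| $z$ | 1 | 2 | 3 | 5 | 10 | 20 | 30 |
|---|---|---|---|---|---|---|---|
| $q_1$ | 0.60 | 1.02 | 1.35 | 1.99 | 3.78 | 7.77 | 12.34 |
| $q_2$ | 0 | 0.18 | 0.46 | 1.07 | 2.51 | 5.50 | 8.36 |
| $q_3$ | 0.20 | 0.22 | 0.15 | 0 | 0 | 0 | 0.34 |

Here $h(1)\approx0.03>0$, so the columns correspond to increasing surplus levels in $(0,x_0)$ for every $\delta$. The insurer keeps part of class 3 at low surplus. It cedes that class in full once it takes on enough of class 2, and returns to it at high surplus.

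Splitting class 3 into $n-2$ subclasses leaves exactly two retentions that increase between $z=2$ and $z=3$. Theorem 5.2 is therefore sharp for every $n\ge3$.
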